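\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{asm}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\one}{\mathbf{1}_N}
\newcommand{\Ln}{\mathcal{L}_{\otimes n}}
\newcommand{\An}{\mathcal{A}_{\otimes n}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\av}{\mathsf{o}}
\newcommand{\dis}{\mathsf{x}}

\title{A Note on Neuro-spike Communication: A Short Proof of\\
Practical Convergence to Contractive Blended Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a simpler proof of the theorem of Jang, Song, Lee, and Shim on heterogeneous agents that communicate by spikes.
The hypotheses are theirs: the graph is balanced and strongly connected, the vector fields are continuously differentiable and globally Lipschitz in the state and bounded at the origin, and their average, the blended dynamics, is contractive.
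For a sufficiently large gain $k$ and any spike amplitude $\alpha$, the agents ultimately follow the blended dynamics within $O(\alpha+1/k)$.
We subtract from the tracking error the response of a linear consensus filter, which absorbs the spike error and the heterogeneity together.
A single quadratic function bounds what remains, so no coupled differential inequalities have to be solved.
The gain threshold is no larger than the original one, and the original explicit constants follow as a corollary.
\end{abstract}

\section{Introduction}

A network of dissimilar agents can display a behavior that belongs to none of its members.
For strong diffusive coupling, this emergent behavior is described by the blended dynamics theory~\cite{kim,leeshim}.
Let the agents be
\begin{equation}\label{eq:agents}
\dot x_i=f_i(t,x_i)+u_i,\qquad x_i\in\R^n,\quad i\in\mathcal N:=\{1,\dots,N\},
\end{equation}
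and let $u_i=k\sum_{p\in\mathcal N_i}(x_p-x_i)$, where $\mathcal N_i$ is the set of in-neighbors of agent~$i$.
When $k$ is large and the \emph{blended dynamics}
\begin{equation}\label{eq:blended}
\dot s=\bar f(t,s):=\frac1N\sum_{i\in\mathcal N}f_i(t,s)
\end{equation}
is suitably stable, every $x_i$ ends up near $s$.

Jang, Song, Lee, and Shim~\cite{jang} showed that the agents need not exchange real numbers for this to happen.
In their scheme, each state component drives a pair of integrate-and-fire neurons of the kind studied in~\cite{petri}, with spike amplitude $\alpha$ and threshold $\Delta=\alpha/k$, and only the spikes are sent.
Their main result~\cite[Theorem~6]{jang} concerns globally Lipschitz agents with contractive blended dynamics on a balanced, strongly connected graph (Assumptions~\ref{asm:graph}--\ref{asm:contraction} below).
It bounds the ultimate value of $\|x_i-s\|$ by
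\[
\beta_1\alpha+\frac{\beta_2+\beta_3\alpha}{k-k^\star}\qquad\text{for all }k>k^\star,\ \alpha>0.
\]

The proof in~\cite{jang} starts from a coordinate in which the jumps cancel, a device that also appears in~\cite{eilers}.
In that coordinate the tracking error is forced by a term of order $1+k\alpha$.
General emulation results, such as~\cite[Corollary~2]{eilerspfister}, pass the spike part of this term through an assumed input-to-state gain, and so do not by themselves give a bound that is uniform in $k$.
Uniformity is obtained in~\cite{jang} by deriving Dini inequalities for the average error and for the disagreement.
Each of these drives the other, and the loop is resolved with a Metzler comparison system.
This leads to the question: \emph{can the bound be reached without analyzing a feedback loop?}

We show that it can.
The forcing has zero mean over the agents, so the linear filter $\dot g=-k\Ln g+(\text{forcing})$, where $\mathcal L$ is the graph Laplacian, reduces it to order $\alpha+1/k$.
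Once $g$ is subtracted, the error obeys an equation whose only disturbance is of that small order.
The analysis thus becomes a cascade, in which one scalar estimate bounds first $s$, then $g$, and then the remainder.
We also obtain completeness of solutions by direct continuation, in place of the hybrid basic conditions and the viability argument used in~\cite{jang}.

The ingredients have precedents.
The jump-invariant coordinate is that of~\cite{jang}, and we exclude Zeno behavior by combining the growth estimate of~\cite{jang} with an inter-spike time bound as in~\cite{eilers}.
Quadratic estimates such as Lemma~\ref{lem:dissipation} are customary for continuously coupled networks~\cite{kim,leeshim}.
Subtracting the linear response to an irregular input is a standard step for stochastic equations~\cite{daprato}, and it was applied to synchronization under noise in~\cite{caraballo}.
Our contribution is to apply this subtraction to the spike error and the heterogeneity jointly.
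None of these results is invoked below; all the required steps are proved here.

Section~2 contains two elementary facts and the terminology for hybrid systems.
Section~3 recalls the model, proves the theorem, and recovers the constants of~\cite{jang}.
Section~4 shows by an example that the order $\alpha+1/k$ is attained, and Section~5 closes the note.

\medskip\noindent\textbf{Notation:}
We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\|z\|_Q:=\sqrt{z^\top Qz}$ for $Q\succ0$, and $M_{\otimes n}:=M\otimes I_n$.
The map $\relu(z):=\max(z,0)$ acts entrywise, and $\one\in\R^N$ has all entries equal to one.
A stacked vector $z=[z_1;\dots;z_N]\in\R^{nN}$ is the orthogonal sum of
\[
z_\av:=\one\otimes\frac1N\sum_{i\in\mathcal N}z_i\qquad\text{and}\qquad z_\dis:=z-z_\av .
\]
It has \emph{zero mean} if $z_\av=0$.
For $s\in\R^n$, we put $\bs:=\one\otimes s$.

\section{Preliminaries}

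\subsection{Communication topology}

Let $N\ge2$, and let $\mathcal A=[a_{ip}]$ have $a_{ip}=1$ for $p\in\mathcal N_i$ and $a_{ip}=0$ otherwise.
Put $\mathcal D:=\operatorname{diag}(|\mathcal N_1|,\dots,|\mathcal N_N|)$ and $\mathcal L:=\mathcal D-\mathcal A$, so that $\mathcal L\one=0$.

\begin{asm}\label{asm:graph}
The directed graph of $\mathcal A$ is loop-free and strongly connected, and $\one^\top\mathcal L=0$.
\end{asm}

Under this assumption, $y^\top\mathcal Ly=\frac12\sum_{i,p}a_{ip}(y_i-y_p)^2$ for $y\in\R^N$, which vanishes only on multiples of $\one$.
Hence the second smallest eigenvalue $\lambda_2$ of $(\mathcal L+\mathcal L^\top)/2$ is positive, and
\begin{equation}\label{eq:laplacian}
(\Ln z)_\av=0,\qquad z^\top\Ln z\ge\lambda_2\|z_\dis\|^2,\qquad z\in\R^{nN}.
\end{equation}

\subsection{Hybrid systems}

Solutions are understood as in~\cite[Chapter~2]{goebel}.
A solution $q(t,j)$ depends on the time $t$ and on the number $j$ of past jumps.
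For fixed $j$ it is locally absolutely continuous and follows the flow equation within the flow set $C$; it can jump only from the jump set $D$.
We call it \emph{maximal} when it cannot be extended, \emph{complete} when $\operatorname{dom}q$ is unbounded, and \emph{Zeno-free} when each bounded time interval contains finitely many jumps.

\subsection{A scalar estimate}

All ultimate bounds below come from the following standard fact.

\begin{lem}\label{lem:scalar}
Let $Q\succ0$, $c>0$, and $b(t)\ge0$.
If $z$ is locally absolutely continuous on $[0,\infty)$ and $z^\top Q\dot z\le-c\|z\|_Q^2+b\|z\|_Q$ almost everywhere, then
$\limsup_{t\to\infty}\|z\|_Q\le c^{-1}\limsup_{t\to\infty}b$.
\end{lem}

\begin{proof}
Let $B>\limsup b$.
For almost all large $t$, Young's inequality gives $\frac{d}{dt}\|z\|_Q^2\le-c\|z\|_Q^2+B^2/c$.
Thus $e^{ct}(\|z\|_Q^2-B^2/c^2)$ is eventually nonincreasing, and $\limsup\|z\|_Q\le B/c$.
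\end{proof}

\section{Synchronization via neuro-spike communication}

We keep the regularity hypothesis of~\cite{jang}.

\begin{asm}\label{asm:regularity}
Each $f_i:[0,\infty)\times\R^n\to\R^n$ is continuous in time and continuously differentiable in the state.
There are constants $L_f$ and $m_0$ such that, for all $i$ and $t\ge0$, the map $f_i(t,\cdot)$ is $L_f$-Lipschitz on $\R^n$ and $\|f_i(t,0)\|\le m_0$.
\end{asm}

The stacked field $f(t,x):=[f_1(t,x_1);\dots;f_N(t,x_N)]$ is then $L_f$-Lipschitz in $x$ as well.

\subsection{Hybrid realization}

Fix $\alpha,\Delta>0$ and let $k:=\alpha/\Delta$.
The $m$-th component of $x_i$ drives two neurons, whose potentials $\xi_{\ell,i,m}$, $\ell=\pm1$, are stacked into $\xi_+,\xi_-\in\R^{nN}$.
The network of~\cite{jang} is the hybrid system $\mathcal H$ with state $q=[x;\xi_+;\xi_-;\tau]$ that flows in $C:=\R^{nN}\times[0,\Delta]^{2nN}\times[0,\infty)$ according to
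\begin{equation}\label{eq:flow}
\dot x=f(\tau,x)-k\mathcal D_{\otimes n}x,\qquad \dot\xi_\pm=\relu(\pm x),\qquad\dot\tau=1.
\end{equation}
Its jump set $D$ consists of the points of $C$ at which some potential equals $\Delta$.
A jump selects any one such potential $\xi_{\ell,i,m}$, resets it, and delivers a spike to the out-neighbors of agent~$i$:
\begin{equation}\label{eq:jump}
x^+=x+\ell\alpha\An e_{i,m},\qquad \xi_\ell^+=\xi_\ell-\Delta e_{i,m}.
\end{equation}
Here $e_{i,m}\in\R^{nN}$ is the unit vector of component $m$ of agent $i$, and the other variables are unchanged.
We consider solutions with $q(0,0)\in C\cup D=C$ and $\tau(0,0)=0$.
They remain in $C$ and satisfy $\tau(t,j)=t$.

\subsection{Jump-invariant coordinate}

Following~\cite[Lemma~3]{jang}, define
\[
r:=k\An(\xi_+-\xi_-),\qquad w:=x+r,\qquad c_w:=\|\mathcal A\|\sqrt{nN}.
\]

\begin{lem}\label{lem:w}
Along any solution to $\mathcal H$, we have $\|r\|\le c_w\alpha$.
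Moreover, $w$ is a locally absolutely continuous function of $t$ alone, and $\dot w=f(t,x)-k\Ln x$ almost everywhere.
\end{lem}

\begin{proof}
The entries of $k(\xi_+-\xi_-)$ lie in $[-\alpha,\alpha]$, which bounds $r$.
The jump~\eqref{eq:jump} changes $w$ by $\ell(\alpha-k\Delta)\An e_{i,m}=0$, and only finitely many jumps precede any point of $\operatorname{dom}q$.
During flows $\dot\xi_+-\dot\xi_-=x$, so $\dot w=f(t,x)-k\mathcal D_{\otimes n}x+k\An x$.
\end{proof}

The next statement makes the limit $t\to\infty$ meaningful.

\begin{prop}\label{prop:complete}
Under Assumption~\ref{asm:regularity}, maximal solutions to $\mathcal H$ are Zeno-free and complete, and hence exist for all $t\ge0$.
\end{prop}

\begin{proof}
By Lemma~\ref{lem:w}, $\|\dot w\|\le c(1+\|w\|)$ for some constant $c$.
Given $T<\infty$, Gr\"onwall's inequality therefore yields $B>0$ with $\|x(t,j)\|\le B$ whenever $t\le T$.
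Up to time $T$, a neuron that has been reset needs at least $\Delta/B$ time units to fire again.
So only finitely many jumps occur up to time $T$.

Suppose that $t$ is bounded on the domain of a maximal solution $q$.
Then there is a last flow interval, possibly a single point.
Since $\dot q$ is bounded on it, $q$ has a limit in the closed set $C$ at its right end.
If this limit is in $D$, the solution can be extended by a jump.
Otherwise all potentials are below $\Delta$.
As they are nondecreasing under~\eqref{eq:flow}, a local solution of~\eqref{eq:flow} stays in $C$ for a short time and extends $q$.
Both cases contradict maximality.
\end{proof}

From now on, differential equations hold for almost all $t$, and $\limsup$ is taken as $t\to\infty$ over all $(t,j)\in\operatorname{dom}q$, including the values at jumps.

\subsection{Convergence to blended dynamics}

The last hypothesis of~\cite{jang} is contraction of~\eqref{eq:blended}.

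\begin{asm}\label{asm:contraction}
For some $H_c\succ0$ and $\lambda_c>0$, the Jacobian $J=\partial\bar f/\partial s$ satisfies $H_cJ+J^\top H_c\preceq-2\lambda_cH_c$ on $[0,\infty)\times\R^n$.
\end{asm}

Integration along the segment from $s$ to $s+y$ gives
\begin{equation}\label{eq:contraction}
y^\top H_c\bigl[\bar f(t,s+y)-\bar f(t,s)\bigr]\le-\lambda_c\|y\|_{H_c}^2,\qquad s,y\in\R^n.
\end{equation}
Put $\theta:=(\|H_c\|\|H_c^{-1}\|)^{1/4}\ge1$, and multiply $H_c$ by a positive scalar so that $\|H_c\|=\|H_c^{-1}\|=\theta^2$.
Let $P\succ0$ be the matrix with $Pz=(I_N\otimes H_c)z_\av+z_\dis$.
Then
\begin{equation}\label{eq:norms}
\|z\|_P^2=\|z_\av\|_P^2+\|z_\dis\|^2,\qquad \theta^{-1}\|z\|\le\|z\|_P\le\theta\|z\|.
\end{equation}
Finally, set
\begin{equation}\label{eq:kstar}
\gamma:=\frac{\theta^2L_f}{\lambda_c},\qquad k^\star:=\frac{\lambda_c+\gamma L_f}{\lambda_2}.
\end{equation}
Above the gain $k^\star$, the vector field of the continuously coupled network satisfies an analogue of~\eqref{eq:contraction} around every synchronized state.

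\begin{lem}\label{lem:dissipation}
Under Assumptions~\ref{asm:graph}--\ref{asm:contraction}, for all $k>k^\star$, $t\ge0$, $s\in\R^n$, and $v\in\R^{nN}$,
\begin{equation}\label{eq:dissipation}
v^\top P\bigl[f(t,\bs+v)-f(t,\bs)-k\Ln v\bigr]\le-\lambda_c\,\frac{k-k^\star}{k}\,\|v\|_P^2 .
\end{equation}
\end{lem}

\begin{proof}
The map $\Phi(v):=f(t,\bs+v)-f(t,\bs)$ is $L_f$-Lipschitz, vanishes at $0$, and satisfies
\[
v^\top P\Phi(v)=v_\av^\top P\Phi(v_\av)+v_\av^\top P\bigl[\Phi(v)-\Phi(v_\av)\bigr]+v_\dis^\top\Phi(v).
\]
If $v_\av=\one\otimes y$, the first term is $N$ times the left side of~\eqref{eq:contraction}, and so is at most $-\lambda_c\|v_\av\|_P^2$.
By~\eqref{eq:norms}, each of the other two is at most $\theta L_f\|v\|_P\|v_\dis\|$.
By~\eqref{eq:laplacian}, $v^\top P\Ln v=v^\top\Ln v\ge\lambda_2\|v_\dis\|^2$.
The left side of~\eqref{eq:dissipation} is therefore at most
\[
-\lambda_c\|v\|_P^2+2\theta L_f\|v\|_P\|v_\dis\|-(k\lambda_2-\lambda_c)\|v_\dis\|^2
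\le-\Bigl(\lambda_c-\frac{\theta^2L_f^2}{k\lambda_2-\lambda_c}\Bigr)\|v\|_P^2,
\]
where we completed the square, using $k\lambda_2>\lambda_c$.
The last parenthesis equals $\lambda_c(k-k^\star)/(k-\lambda_c/\lambda_2)$, which is at least $\lambda_c(k-k^\star)/k$.
\end{proof}

Along a solution $s$ of~\eqref{eq:blended}, the heterogeneity of the agents is measured by the zero-mean signal
\[
h:=f(t,\bs)_\dis=f(t,\bs)-\dot\bs .
\]
By~\eqref{eq:contraction}, $s^\top H_c\dot s\le-\lambda_c\|s\|_{H_c}^2+\theta m_0\|s\|_{H_c}$, so Lemma~\ref{lem:scalar} gives $\limsup\|s\|\le\theta^2m_0/\lambda_c$.
Since $\|h\|\le\sqrt N(m_0+L_f\|s\|)$, it follows that
\begin{equation}\label{eq:mbar}
\overline m:=\sup_{s(0)\in\R^n}\limsup\|h\|\le\sqrt N(1+\gamma)m_0 .
\end{equation}
For identical agents, $\overline m=0$.

We can now prove~\cite[Theorem~6]{jang}, with the whole stacked error on the left side.

\begin{thm}\label{thm:main}
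Let Assumptions~\ref{asm:graph}--\ref{asm:contraction} hold. With~\eqref{eq:kstar} and~\eqref{eq:mbar}, define
\[
\beta_1:=(1+\gamma)\,c_w\Bigl(1+\frac{\|\mathcal L\|}{\lambda_2}\Bigr),\qquad
\beta_2:=(1+\gamma)\frac{\overline m}{\lambda_2},\qquad
\beta_3:=k^\star\beta_1 .
\]
Take any $k>k^\star$ and $\alpha>0$, and let $\Delta=\alpha/k$.
If $q$ is a maximal solution to $\mathcal H$ with $q(0,0)\in C\cup D$ and $\tau(0,0)=0$, and $s$ is any solution of~\eqref{eq:blended}, then
\begin{equation}\label{eq:main}
\limsup_{\substack{(t,j)\in\operatorname{dom}q\\ t\to\infty}}\|x(t,j)-\one\otimes s(t)\|
\le\beta_1\alpha+\frac{\beta_2+\beta_3\alpha}{k-k^\star}.
\end{equation}
In particular, the same bound holds for $\|x_i(t,j)-s(t)\|$ for each $i\in\mathcal N$.
\end{thm}

\begin{proof}
By Proposition~\ref{prop:complete} and Lemma~\ref{lem:w}, on $[0,\infty)$ we have
\[
\frac{d}{dt}(w-\bs)=f(t,x)-f(t,\bs)-k\Ln(w-\bs)+(k\Ln r+h).
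\]
To remove the last term, let $g$ solve the linear equation
\begin{equation}\label{eq:filter}
\dot g=-k\Ln g+(k\Ln r+h),\qquad g(0)=0,
\end{equation}
and put $v:=w-\bs-g$. Then
\begin{equation}\label{eq:remainder}
\dot v=f(t,x)-f(t,\bs)-k\Ln v,\qquad x=\bs+v+(g-r).
\end{equation}

We first bound $g$.
The right side of~\eqref{eq:filter} has zero mean, and hence so does $g$.
Thus~\eqref{eq:laplacian} gives
$g^\top\dot g\le-k\lambda_2\|g\|^2+(k\|\mathcal L\|c_w\alpha+\|h\|)\|g\|$, and Lemma~\ref{lem:scalar} yields
\begin{equation}\label{eq:eps}
\limsup\|g-r\|\le c_w\alpha+\limsup\|g\|
\le c_w\Bigl(1+\frac{\|\mathcal L\|}{\lambda_2}\Bigr)\alpha+\frac{\overline m}{k\lambda_2}=:\varepsilon .
\end{equation}

Next we bound $v$.
Since $\|f(t,x)-f(t,\bs+v)\|_P\le\theta L_f\|g-r\|$, Lemma~\ref{lem:dissipation} and~\eqref{eq:remainder} give
\[
v^\top P\dot v\le-\lambda_c\frac{k-k^\star}{k}\|v\|_P^2+\theta L_f\|g-r\|\,\|v\|_P .
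\]
By Lemma~\ref{lem:scalar} and $\|v\|\le\theta\|v\|_P$, and then by the second identity in~\eqref{eq:remainder},
\begin{equation}\label{eq:final}
\limsup\|v\|\le\frac{\gamma k\varepsilon}{k-k^\star},\qquad
\limsup\|x-\bs\|\le\frac{(1+\gamma)k\varepsilon}{k-k^\star}=\frac{\beta_1k\alpha+\beta_2}{k-k^\star}.
\end{equation}
The last fraction is the right side of~\eqref{eq:main}.
\end{proof}

\subsection{Certified constants}

The proof is complete at this point.
The argument of~\cite{jang} also supplies particular constants for a single agent, and these can be smaller than our constants for the stacked error.
For use in the tuning rules of~\cite[Section~3.5]{jang}, we show that one more application of Lemma~\ref{lem:scalar} recovers them.
Let
\[
k_0:=\frac{(1+\gamma)L_f}{\lambda_2},\qquad c_U:=\sqrt{1-1/N},\qquad c_z:=c_U+\frac{\gamma}{\sqrt N}.
\]
The number $k_0$ is the gain threshold in~\cite[(20)]{jang}.

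\begin{cor}\label{cor:constants}
In the setting of Theorem~\ref{thm:main}, we have $k^\star\le k_0$.
If $k>k_0$, then, with $\varepsilon$ from~\eqref{eq:eps},
\begin{equation}\label{eq:agent}
\limsup\|x_i-s\|\le c_z\frac{k\varepsilon}{k-k_0}+(1-c_U)c_w\alpha,\qquad i\in\mathcal N.
\end{equation}
\end{cor}

\begin{proof}
Taking $y$ in~\eqref{eq:contraction} to be an eigenvector of $H_c$ shows that $\lambda_c\le L_f$, that is, $k^\star\le k_0$.
Put $Y:=k\varepsilon/(k-k_0)$.
By~\eqref{eq:final}, $\limsup\|v\|\le\gamma Y$ and $\limsup\|x-\bs\|\le(1+\gamma)Y$.
By~\eqref{eq:laplacian} and~\eqref{eq:remainder},
\[
v_\dis^\top\dot v_\dis\le-k\lambda_2\|v_\dis\|^2+L_f\|x-\bs\|\,\|v_\dis\|,
\]
so Lemma~\ref{lem:scalar} gives $\limsup\|v_\dis\|\le k_0Y/k=Y-\varepsilon$.
With~\eqref{eq:eps}, we obtain $\limsup\|v_\dis+g\|\le Y-c_w\alpha$.

Now take the $i$-th block of $x-\bs=v_\av+(v_\dis+g)-r$.
Each block of $v_\av$ has norm at most $\|v\|/\sqrt N$.
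Each block of a zero-mean vector $z$ has norm at most $c_U\|z\|$, because the rows of $I_N-\one\one^\top/N$ have norm $c_U$.
Hence $\limsup\|x_i-s\|\le\gamma Y/\sqrt N+c_U(Y-c_w\alpha)+c_w\alpha$, which is~\eqref{eq:agent}.
\end{proof}

When expanded, the right side of~\eqref{eq:agent} reads
\[
c_w\Bigl(1+\frac{\gamma}{\sqrt N}+\frac{c_z\|\mathcal L\|}{\lambda_2}\Bigr)\alpha
+\frac{c_z\overline m/\lambda_2+c_wc_zk_0(1+\|\mathcal L\|/\lambda_2)\,\alpha}{k-k_0},
\]
which is exactly the bound given by~\cite[(15) and (23)]{jang}.

\section{An illustrative example}

Consider two scalar agents that send spikes to each other, with $f_1(t,x_1)=1-x_1$ and $f_2(t,x_2)=-1-x_2$.
The blended dynamics is $\dot s=-s$.
Here $\gamma=k^\star=1$, $\lambda_2=\|\mathcal L\|=2$, and $c_w=\overline m=\sqrt2$.
For $k>1$, every maximal solution satisfies
\[
\max\Bigl\{\frac\alpha2,\ \frac{\sqrt2}{1+2k}\Bigr\}\le\limsup\|x-\bs\|\le\frac{\sqrt2\,(4k\alpha+1)}{k-1}.
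\]
The upper bound is Theorem~\ref{thm:main}.
It implies that $w$ is bounded, while Lemma~\ref{lem:w} gives $\dot w_1-\dot w_2=2-(1+2k)(x_1-x_2)$.
The time average of $x_1-x_2$ therefore tends to $2/(1+2k)$.
Since $\|x-\bs\|\ge|x_1-x_2|/\sqrt2$, this proves the second lower bound.

It also shows that $\int_0^\infty(|x_1|+|x_2|)\,dt=\infty$.
The integrand is the growth rate of the sum of the potentials, so spikes occur at arbitrarily late times.
Each spike moves $x$ by a distance $\alpha$, which proves the first lower bound.
Thus, for $k\ge2$, the ultimate error lies between two positive constant multiples of $\alpha+1/k$.

\section{Conclusion}

We have reproved the convergence theorem of~\cite{jang} under its original connectivity, regularity, and contraction assumptions.
The error bound arises as a product of two factors.
One is the level $\varepsilon=O(\alpha+1/k)$ to which a linear consensus filter reduces the spike error and the heterogeneity.
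The other is the amplification $(1+\gamma)k/(k-k^\star)$ by the continuously coupled network.
The factors are estimated one after the other, which is why no comparison system is needed.
Networks outside these assumptions, such as the median solver simulated in~\cite{jang}, are not covered here.

\begin{thebibliography}{9}

\bibitem{caraballo}
T.~Caraballo and P.~E. Kloeden.
The persistence of synchronization under environmental noise.
\emph{Proceedings of the Royal Society A}, 461:2257--2267, 2005.

\bibitem{daprato}
G.~Da~Prato and A.~Debussche.
Two-dimensional Navier--Stokes equations driven by a space--time white noise.
\emph{Journal of Functional Analysis}, 196:180--210, 2002.

\bibitem{eilerspfister}
L.~Eilers and J.-P. Pfister.
Stability analysis of nonlinear spiking control systems.
arXiv:2612.27257, 2026.

\bibitem{eilers}
L.~Eilers, J.~Stapmanns, C.~Dias, and J.-P. Pfister.
On the stability of event-based control with neuronal dynamics.
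arXiv:2511.18015, 2025.

\bibitem{goebel}
R.~Goebel, R.~G. Sanfelice, and A.~R. Teel.
\emph{Hybrid Dynamical Systems: Modeling, Stability, and Robustness}.
Princeton University Press, 2012.

\bibitem{jang}
H.~Jang, D.~Song, J.~G. Lee, and H.~Shim.
A note on emergent behavior in multi-agent systems enabled by neuro-spike communication.
arXiv:2512.05654, 2025.

\bibitem{kim}
J.~Kim, J.~Yang, H.~Shim, J.-S. Kim, and J.~H. Seo.
Robustness of synchronization of heterogeneous agents by strong coupling and a large number of agents.
\emph{IEEE Transactions on Automatic Control}, 61(10):3096--3102, 2016.

\bibitem{leeshim}
J.~G. Lee and H.~Shim.
A tool for analysis and synthesis of heterogeneous multi-agent systems under rank-deficient coupling.
\emph{Automatica}, 117:108952, 2020.

\bibitem{petri}
E.~Petri, K.~J.~A. Scheres, E.~Steur, and W.~P.~M.~H. Heemels.
Analysis of a simple neuromorphic controller for linear systems: A hybrid systems perspective.
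In \emph{Proceedings of the 63rd IEEE Conference on Decision and Control}, 2024. arXiv:2409.06353.

\end{thebibliography}

\end{document}
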